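\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}}

\begin{document}

\title{Stretched random walks and the heaviest tails that localize their summands}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A random walk with $n$ nonnegative i.i.d.\ steps is conditioned on its mean exceeding a level $a_n$, where $a_n$ increases to infinity. Broniatowski and Cao gave conditions, for nearly log-concave densities, under which all the steps then lie within $\epsilon_n=o(a_n)$ of $a_n$. We prove converses that hold for every step distribution. For levels of order $n^\alpha$ with increments $O(n^{\alpha-1})$, and for $\epsilon_n=a_n^\theta$, we find the smallest order of $-\log P(X\ge x)$ compatible with localization, over all laws and all such levels. There are five regimes, and the critical exponent is $\max\{1,\min(2-2\theta,2/\alpha)\}$. For general levels, localization forces an exponential moment whenever $\limsup a_{n+1}/(na_n)<1/2$. The constant is sharp: a heavy-tailed law localizes along a sequence for which this ratio tends to $1/2$.
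\end{abstract}

\section{Introduction}

\subsection{Context and scope}

Take independent copies $X_1,\dots,X_n$ of a nonnegative unbounded random variable $X$, and write $S_1^n$ for their sum. Given levels $a_n\to\infty$ and half-widths $\epsilon_n=o(a_n)$, put
\[
C_n:=\left(S_1^n>na_n\right),\qquad
I_n:=\bigcap_{i=1}^n\left(|X_i-a_n|<\epsilon_n\right).
\]
The summands are said to be \emph{localized} when
\begin{equation}
\lim_{n\to\infty}P(I_n\mid C_n)=1. \label{L}
\end{equation}
How heavy can the tail of $X$ be if (\ref{L}) holds?

Property (\ref{L}) was studied by Broniatowski and Cao \cite{BC12}; see also \cite{BC14}. They asked which distributions, levels and widths are compatible with it, and in particular when $\epsilon_n$ may tend to $0$. Their answer is a sufficient condition for densities close to $e^{-g}$, with $g$ convex and superlinear. For $g(x)=x^\beta$, $a_n=n^\alpha$ and $\epsilon_n=a_n^\theta$ it reads
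\begin{equation}
\beta>\max\{1,\;2-2\theta+1/\alpha\}. \label{BC}
\end{equation}
They later observed that a single conditioned summand fluctuates much less than this condition suggests, so that an improvement should be possible \cite[Remark 5.2]{BC13}.

When $n$ is fixed and the level grows, the equal sharing of a large sum is the democratic localization of Frisch and Sornette \cite{FS}; see also \cite{BF}. For two summands with a prescribed sum, Lehtomaa \cite{Le} showed that the decay rate of the tail does not decide between equal sharing and a single big jump. Under subexponential laws one summand carries the deviation \cite{AL}.

The closest converse known to us is due to Foss and Korshunov \cite{FK}. Every law on $\mathbb R_+$ without exponential moments satisfies
\[
\liminf_{x\to\infty}P(X_1+X_2>x)/P(X>x)=2,
\]
so a single big jump prevails along some sequence of levels. That sequence depends on the law. Property (\ref{L}) tests only one prescribed level for each sample size, and we shall see that it can hold without exponential moments.

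We determine how far (\ref{BC}) can be improved when nothing is assumed on the law of $X$. For nondecreasing levels of order $n^\alpha$ with increments $O(n^{\alpha-1})$, the critical tail exponent is
\begin{equation}
\beta^*=\max\{1,\;\min(2-2\theta,\;2/\alpha)\}, \label{beta}
\end{equation}
and we also find the exact logarithmic corrections. When the windows are wider than the gaps between levels, a log-concave density is extremal. When they are narrower, our extremal law is close to a lattice law and the levels are tuned to it. Unequal summands must then overshoot $na_n$, and the cost of the overshoot outweighs their entropy. For faster levels we show that an exponential moment remains necessary up to factorial growth, with a sharp threshold at $a_{n+1}/a_n\sim n/2$.

Section 2 fixes the notation. Section 3 treats polynomial levels and Section 4 treats levels up to factorial growth. Section 5 applies the results to the choice of $a_n$ and $\epsilon_n$ for a given tail exponent. The longer proofs are collected in the Appendix.

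\section{Notation and hypotheses}

Throughout, $X\ge0$ is unbounded, the sequence $a_n$ is positive, nondecreasing and tends to infinity, and $0<\epsilon_n=o(a_n)$. Neither a density nor any moment is assumed. We write $u\asymp v$ when $u/v$ is eventually bounded away from $0$ and $\infty$. The letters $c$ and $K$ denote positive constants that may change from line to line. Set
\[
R(x):=-\log P(X\ge x),\qquad W_n:=(a_n-\epsilon_n,a_n+\epsilon_n),
\]
and
\[
\ell_n:=-\frac1n\log P(I_n\cap C_n).
\]
The function $R$ is finite, nondecreasing and lower semicontinuous.

Our lower bounds need much less than (\ref{L}), namely
\begin{equation}
P(I_n\mid C_n)\ge 1/n\quad\text{for all large }n. \label{WL}
\end{equation}

Two elementary facts will be used. Markov's inequality on the event $I_n$ gives
\begin{equation}
E\left[e^{t(X-a_n)};X\in W_n\right]\ge e^{-\ell_n}\qquad(t\ge0). \label{F1}
\end{equation}
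Taking $t=0$ shows that $\ell_n\to\infty$. Next, under (\ref{WL}) we have $P(X>a_n)^n\le P(C_n)\le ne^{-n\ell_n}$ for large $n$, whence
\begin{equation}
R(x)\ge\ell_n-1\qquad(x>a_n). \label{F2}
\end{equation}

For $\alpha>0$ and $\theta<1$ (negative values of $\theta$ are allowed) define
\[
\Psi(x):=
\begin{cases}
x^{2/\alpha} & \text{if }\alpha<2,\ \theta\le1-1/\alpha,\\
x^{2-2\theta}\log x & \text{if }\alpha<2,\ 1-1/\alpha<\theta<1/2,\\
x(\log x)^2 & \text{if }\alpha<2,\ \theta=1/2,\\
x\log\log x & \text{if }\alpha=2,\ \theta\le1/2,\\
x & \text{if }\alpha>2\text{ or }\theta>1/2.
\end{cases}
\]
These five cases come from three curvatures. For $x\ge3$ let
\[
\kappa(x):=
\begin{cases}
x^{-2\theta}\log x & \text{if }\theta>1-1/\alpha,\\
x^{2/\alpha-2} & \text{if }\theta\le1-1/\alpha,\ \alpha\ne2,\\
1/(x\log x) & \text{if }\theta\le1-1/\alpha,\ \alpha=2,
\end{cases}
\]
and let $\kappa(x):=\kappa(3)$ on $[0,3]$. From now on
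\[
g(x):=\int_0^x(x-y)\kappa(y)\,dy.
\]
In every case $g$ is convex, $g(x)\asymp\Psi(x)$ and $g'(x)\asymp\Psi(x)/x$.

\section{Very Large Deviation at Levels with Polynomial Growth}

The following lemma says that localization at level $a_n$ prevents the nearby points $(a_j,\ell_j)$ from lying under a line of moderate slope that passes close to $(a_n,\ell_n)$.

\begin{lemma}\label{key}
Let $M\ge1$ and $n\ge10M$ be integers, with $P(I_n\mid C_n)\ge1/n$. Let $h>0$ and $\tau,b\ge0$. Suppose that there are indices $j(i)$, $-M\le i\le M$, with $j(0)=n$, such that the numbers $x_i:=a_{j(i)}-a_n$ satisfy
\[
|x_i-ih|\le h/4,\qquad \epsilon_{j(i)}\le h/4,\qquad
\ell_{j(i)}\le\ell_n+\tau x_i+b.
\]
Then
\begin{equation}
\frac n2\log\left(1+Me^{-b}\right)\le2\tau h+5Mb+\log(4n^2). \label{keyineq}
\end{equation}
\end{lemma}

The left side of (\ref{keyineq}) measures the entropy gained by spreading the summands over neighbouring windows. The term $2\tau h$ is the cost of overshooting $na_n$.

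\begin{theorem}\label{lower}
Let $\alpha>0$ and $\theta<1$. Assume that
\begin{equation}
a_n\asymp n^\alpha,\qquad a_{n+1}-a_n=O(n^{\alpha-1}), \label{A}
\end{equation}
and that $\epsilon_n=O(a_n^\theta)$. If (\ref{WL}) holds, then
\[
\liminf_{x\to\infty}R(x)/\Psi(x)>0.
\]
\end{theorem}

This order is attained for every pair $(\alpha,\theta)$.

\begin{theorem}\label{upper}
Let $\alpha>0$ and $\theta<1$.

(i) Suppose $\theta>1-1/\alpha$. For $\Lambda$ large enough, the log-concave density proportional to $e^{-\Lambda g}$ on $\mathbb R_+$ has $R\asymp\Psi$ and satisfies (\ref{L}) whenever $a_n\asymp n^\alpha$ and $\epsilon_n=a_n^\theta$.

(ii) Suppose $\theta\le1-1/\alpha$. There are levels $a_n\sim n^\alpha$ satisfying (\ref{A}) such that, for every positive sequence $\epsilon_n$, some law with a density has $R\asymp\Psi$ and satisfies (\ref{L}).
\end{theorem}

Part (i) is a standard exponential tilting computation, included to show that Theorem \ref{lower} is sharp. In part (ii) the levels are part of the construction and the density vanishes on intervals. We do not claim that the same order is attained for every prescribed sequence satisfying (\ref{A}).

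\begin{example}\label{gauss}
For $\alpha=1$ the construction in (ii) gives $a_n=n-e^{-n}$. The law puts mass proportional to $e^{-\Lambda m^2/2}$ on a very short interval starting at $a_m$, so it is a slightly displaced discrete Gaussian law. Given $C_n$, all $n$ summands fall in the $n$-th interval with probability tending to $1$. For normal summands, in contrast, $X_1-X_2$ is independent of $S_1^n$, and (\ref{L}) fails for all bounded $\epsilon_n$.
\end{example}

For bounded windows, Lemma \ref{key} also gives a bound that needs no lower growth rate of the levels.

\begin{corollary}\label{cor}
Assume (\ref{WL}), and suppose that $\epsilon_n\le d$ and $a_{n+1}-a_n\le d$ for all large $n$. Then
\[
\liminf_{x\to\infty}\frac{R(x)}{x^2}\ge\frac1{80\,d^2}.
\]
In particular, if (\ref{WL}) holds with $\epsilon_n\to0$ and $a_{n+1}-a_n\to0$, then $E\exp(tX^2)<\infty$ for every $t$.
\end{corollary}

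By Example \ref{gauss}, the last assertion fails if $a_{n+1}-a_n$ is only bounded.

\section{Very Large Deviation at Levels with Factorial Growth}

On the polynomial scale (\ref{A}), the superlinearity assumed in \cite{BC12} is thus necessary exactly when $\alpha\le2$ and $\theta\le1/2$. Cram\'er's condition remains necessary much further.

\begin{theorem}\label{cramer}
Assume (\ref{WL}) and
\[
\limsup_{n\to\infty}\frac{a_{n+1}}{na_n}<\frac12.
\]
Then $\liminf_{x\to\infty}R(x)/x>0$. Equivalently, $Ee^{tX}<\infty$ for some $t>0$.
\end{theorem}

\begin{theorem}\label{heavy}
There are levels with $a_{n+1}/(na_n)\to1/2$ such that, for every positive sequence $\epsilon_n$, some law with a density satisfies (\ref{L}) and has $Ee^{tX}=\infty$ for all $t>0$.
\end{theorem}

\begin{remark}
The constant $1/2$ comes from counting summands. Suppose that $a_{n+1}/a_n$ is close to $\omega n$, and try to reach $na_n$ accurately with steps of sizes $a_{n+1}$, $a_n$ and $a_{n-1}$. Each large step saves about $\omega n$ summands, while the final adjustment by small steps may use about $\omega n$. If $\omega<1/2$, two large steps fit under $na_n$ and there are summands to spare. If only one fits, the two counts are nearly equal, and small oscillations of $a_{n+1}/a_n$ can make the adjustment impossible.
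\end{remark}

Laws carried by a lacunary sequence are a familiar source of counterexamples for convolution tails. In \cite[Section 9]{FK} they give light tails with a single big jump at selected levels. Theorem \ref{heavy} produces the opposite behaviour.

\section{Application}

We return to the question of \cite{BC12} on the admissible levels and widths. Fix $\beta>1$. Call a pair $(\alpha,\theta)$, with $\alpha>0$ and $\theta<1$, \emph{attainable} if (\ref{L}) holds with $\epsilon_n=a_n^\theta$ for some levels satisfying (\ref{A}) and some law with $R(x)=O(x^\beta)$.

\begin{proposition}
The pair $(\alpha,\theta)$ is attainable if and only if
\[
\theta>1-\beta/2\qquad\text{or}\qquad\alpha\ge2/\beta.
\]
\end{proposition}

\begin{proof}
By Theorems \ref{lower} and \ref{upper}, the pair is attainable exactly when $\Psi(x)=O(x^\beta)$. In the first regime of $\Psi$ this means $2/\alpha\le\beta$, and there $2-2\theta\ge2/\alpha$. In the second it means $2-2\theta<\beta$, and there $2/\alpha>2-2\theta$. In the other three it always holds, and there $\theta\ge1/2$ or $\alpha\ge2$.
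\end{proof}

\medskip
The transition at $a_n\asymp n^{2/\beta}$ is discontinuous. For slower polynomial levels no law in the class localizes in windows of order $a_n^{1-\beta/2}$. From this growth rate on, suitable laws and levels localize in windows as narrow as we please.

\section{Appendix}

\subsection{Proof of Lemma \ref{key}}

We bound $P(C_n)$ from below by tilting a truncated law. This is a classical device; see \cite{HK} for its use with arbitrary distributions. Here the tilt is chosen to fix a median, and one summand is kept aside to reduce the overshoot.

\medskip
\textbf{Step 1:} Let $T$ be a sum of $r$ i.i.d.\ variables taking values in an interval of length $H$, with $P(T>s)=1/2$. We show that
\begin{equation}
P(s<T\le s+H)\ge\frac1{4r}. \label{median}
\end{equation}
The argument is the replacement scheme familiar from the Efron--Stein inequality. Replace the summands one at a time by independent copies. This gives sums $T_0,\dots,T_r$, each distributed as $T$, with $T_0$ and $T_r$ independent. With probability $1/4$ we have $T_0>s\ge T_r$. On this event $T_k>s\ge T_{k+1}$ for some $k<r$, and then $T_k\in(s,s+H]$. A union bound gives (\ref{median}).

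\medskip
\textbf{Step 2:} We estimate the normalizing constant of the tilted law. Since
\[
W_{j(i)}-a_n\subset\left((i-\tfrac12)h,(i+\tfrac12)h\right),
\]
these windows are disjoint. Let $J$ be their union, and for $t\ge0$ set
\[
Z=Z(t):=e^{\ell_n}E\left[e^{t(X-a_n)};X\in J\right].
\]
By (\ref{F1}), the window $W_n$ contributes at least $1$ to $Z$, and $W_{j(i)}$ contributes at least $e^{(t-\tau)x_i-b}$. Keep $i=0$, together with the positive $i$ if $t\ge\tau$ and the negative $i$ otherwise. This gives $Z\ge1+M\exp(\frac34|t-\tau|h-b)$. Hence
\begin{equation}
Z\ge1+Me^{-b},\qquad |t-\tau|h\le\tfrac43(\log Z+b). \label{Z}
\end{equation}

\textbf{Step 3:} We prove that for some $t\ge0$,
\begin{equation}
P(C_n)\ge\frac{e^{-n\ell_n}Z^{n-1}}{4n}
\exp\left(-|t-\tau|(M+\tfrac32)h-2\tau h-b\right). \label{PC}
\end{equation}
Under $\Pi_t$ let $X_1,\dots,X_{n-1}$ be i.i.d.\ with law proportional to $e^{tx}\mathbf 1_J(x)P(X\in dx)$. Put $T:=\sum_{k<n}(X_k-a_n)$ and $s:=-(M-\frac12)h<0$. The function $t\mapsto\Pi_t(T>s)$ is continuous. It tends to $1$ as $t\to\infty$, because $W_{j(1)}$ has positive probability and lies above $a_n+h/2$.

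Suppose first that $\Pi_0(T>s)<1/2$, and choose $t$ with $\Pi_t(T>s)=1/2$. By (\ref{median}) with $H=(2M+1)h$, the event
\[
A:=\left(-(M-\tfrac12)h<T\le(M+\tfrac32)h\right)
\]
has $\Pi_t(A)\ge1/(4n)$. On $A$ let $i=i(T)$ be the least integer $i\ge-M$ with $T+(i-\frac12)h\ge0$. Then $i\le M$. Also $T+x_i\le2h$, by minimality if $i>-M$ and by the definition of $A$ if $i=-M$.

If $X_n\in W_{j(i)}$, then $C_n$ occurs. By (\ref{F1}) with $t=0$, this window has probability at least $e^{-\ell_n-\tau x_i-b}$. Therefore
\[
P(C_n)\ge e^{-n\ell_n}Z^{n-1}E_{\Pi_t}\left[e^{-tT-\tau x_{i(T)}-b};A\right].
\]
Writing $tT+\tau x_i=(t-\tau)T+\tau(T+x_i)$ yields (\ref{PC}).

If $\Pi_0(T>s)\ge1/2$, take $t=0$, $A=(T>s)$ and $i=M$. The last display still holds, and $\tau x_M\le|t-\tau|(M+\frac32)h$. This again gives (\ref{PC}).

\medskip
\textbf{Step 4:} Compare (\ref{PC}) with $P(C_n)\le ne^{-n\ell_n}$. By (\ref{Z}) and $\frac43(M+\frac32)\le4M$,
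\[
(n-1-4M)\log Z\le2\tau h+5Mb+\log(4n^2).
\]
Since $n-1-4M\ge n/2$ and $Z\ge1+Me^{-b}$, the lemma follows.

\subsection{Proof of Theorem \ref{lower}}

When $\Psi(x)=x$ the result follows from Theorem \ref{cramer}, whose proof is independent of this one. So let $\alpha\le2$ and $\theta\le1/2$. For $\gamma\in(0,1]$ and $\xi\ge0$ define
\[
G(x):=\gamma\int_\xi^\infty(x-y)_+\,\kappa(y)\,dy,\qquad D_n:=\ell_n-G(a_n).
\]
Then $G\ge0$, $0\le G'\le\gamma g'$, $0\le G''\le\gamma\kappa$ almost everywhere, and $G\asymp\Psi$. We compare $\ell_n$ with $G(a_n)$ in the manner of a maximum principle.

\medskip
\textbf{Step 1:} We show that there are $\gamma$ and $n_0$, independent of $\xi$, such that for each $n\ge n_0$,
\begin{equation}
D_j>D_n\quad\text{for some $j$ with }a_n/2\le a_j\le2a_n. \label{nomax}
\end{equation}
Suppose that this fails for a large $n$, and write $a=a_n$. Put $h:=K_0a^{\max(\theta,1-1/\alpha)}$. By (\ref{A}) we can fix $K_0$ so that each level $a_j\in[a/2,2a]$ is within $h/4$ of both its neighbours and has $\epsilon_j\le h/4$. Take $M=1$ if $\alpha<2$, and $M=\lfloor\sqrt{\log n}\rfloor$ if $\alpha=2$.

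Since $Mh=o(a)$, there are indices $j(i)$ with $j(0)=n$, $a_{j(i)}\in[a/2,2a]$ and $|x_i-ih|\le h/4$. The inequalities $D_{j(i)}\le D_n$ and Taylor's formula show that Lemma \ref{key} applies with
\[
\tau=G'(a)\le\gamma g'(a),\qquad b=K\gamma\kappa(a)M^2h^2.
\]
Here and below $K$ does not depend on $\gamma$, $\xi$ or $n$.

\textbf{Case 1:} $1-1/\alpha<\theta\le1/2$. Then $b\le K\gamma\log n$. Since $\alpha(1-\theta)<1$, there is $\delta\in(0,1/2)$ with $\tau h\le Ka^{1-\theta}(\log a)^2\le n^{1-2\delta}$ for large $n$. If $K\gamma\le\delta$, the left side of (\ref{keyineq}) is at least $n^{1-\delta}/4$, while the right side is $O(n^{1-2\delta})$.

\textbf{Case 2:} $\alpha<2$ and $\theta\le1-1/\alpha$. Then $b\le K\gamma$ and $\tau h\le K\gamma n$. If $K\gamma\le1/20$, the left side is at least $n/4$, while the right side is at most $n/10+O(\log n)$.

\textbf{Case 3:} $\alpha=2$. Then $b\le K\gamma$ and $\tau h\le K\gamma n\log\log n$. If $K\gamma\le1/20$, the left side is at least $(\frac14-o(1))n\log\log n$, while the right side is at most $(\frac1{10}+o(1))n\log\log n$.

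Each case contradicts (\ref{keyineq}) for large $n$. This proves (\ref{nomax}).

\medskip
\textbf{Step 2:} We deduce the tail bound. Let (\ref{WL}) hold for $n\ge n_*$, so that these $\ell_n$ are finite. Enlarge $n_0$ so that $a_{n_0}>2a_{n_*}$. Since $\ell_n\to\infty$, there is $n_1\ge n_0$ with $\ell_{n_1}>\ell_j$ for all $n_*\le j<n_0$. Choose $\xi=a_{n_1}$.

For $x>\xi$ let $n$ maximize $D_j$ over the finite set $\{j\ge n_*:a_j<x\}$. Then $D_n\ge D_{n_1}=\ell_{n_1}$, so $n\ge n_0$ and $D_n\ge0$. The index $j$ given by (\ref{nomax}) exceeds $n_*$, so maximality forces $a_j\ge x$. Hence $a_n\ge x/2$, and (\ref{F2}) gives
\[
R(x)\ge\ell_n-1\ge G(a_n)-1\ge G(x/2)-1.
\]
Since $G(x/2)\asymp\Psi(x)$, the theorem follows.

\subsection{Proof of Corollary \ref{cor}}

Repeat the preceding proof with $h=4d$, $M=1$ and $G(x)=(x-\xi)_+^2/(5h^2)$. Suppose that $D_j\le D_n$ whenever $|a_j-a_n|\le2h$. Then Lemma \ref{key} applies with $b=5/16$ and $\tau\le2a_n/(5h^2)$. Since $a_n\le nh/4+O(1)$, it gives
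\[
\frac n2\log\left(1+e^{-5/16}\right)\le\frac n5+O(\log n).
\]
This is false for large $n$, because the left side exceeds $n/4$. So (\ref{nomax}) holds with $|a_j-a_n|\le2h$, and Step 2 gives $R(x)\ge G(x-2h)-1$. Finally, $5h^2=80d^2$.

\subsection{Proof of Theorem \ref{upper}}

\textbf{Part (i).} The relation $R\asymp g\asymp\Psi$ is immediate. For large $y$ let $\pi_y$ be the law of $X$ tilted by $t=\Lambda g'(y)$. Its density is proportional to $e^{-B}$, where
\[
B(x):=\Lambda\left(g(x)-g(y)-g'(y)(x-y)\right)\quad(x\ge0),
\]
and $B=\infty$ on the negative half-line.

Put $\zeta=y^\theta/4$ and $q=\Lambda/64$. Since $\kappa\ge\kappa(y)/2$ on $[y-\zeta,y+\zeta]$, we have $B(y\pm\zeta)\ge q\log y$. The functions $z\mapsto B(y\pm z)$ are convex on $\mathbb R_+$ and vanish at $0$, so they are superadditive. Hence
\[
\pi_y(|X-y|>z)\le\max_{\pm}e^{-B(y\pm z)}\le y^{-qz/\zeta}\qquad(z\ge\zeta).
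\]
Thus the mean of $\pi_y$ is within $2\zeta$ of $y$ and its variance is at most $y^2$. By continuity we can choose $y\sim a_n$ so that the mean equals $a_n$. As $\epsilon_n\sim4\zeta$, we get $\pi_y(W_n^c)\le y^{-q}$.

Under $\pi_y^{\otimes n}$ the variable $T=S_1^n-na_n$ is centred and log-concave, with standard deviation $\sigma\le y\sqrt n$. A centred log-concave density with standard deviation $\sigma$ is at least $c/\sigma$ on $[0,c\sigma]$, for an absolute constant $c$ \cite[Theorem 5.14]{LV}. With expectations taken under $\pi_y^{\otimes n}$, it follows that
\[
P(I_n^c\mid C_n)=\frac{E[e^{-tT};T>0,\ I_n^c]}{E[e^{-tT};T>0]}
\le Kny^{-q}\left(1+ty\sqrt n\right).
\]
Both $n$ and $t$ are eventually bounded by powers of $y$ whose exponents do not depend on $\Lambda$. So the bound tends to $0$ when $\Lambda$ is large.

\medskip
\textbf{Part (ii), Step 1:} We construct the levels and the law. For $m\ge1$ let $h_m$ be the largest number $2^k$, $k\in\mathbb Z$, not exceeding $(m^\alpha-(m-1)^\alpha)/2$. Let $u_m$ be the largest integer multiple of $h_m$ not exceeding $m^\alpha$. Then $u_1=1$, the sequence $u_m$ is strictly increasing, and
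\[
u_m\sim m^\alpha,\qquad u_{m+1}-u_m\asymp h_m\asymp m^{\alpha-1}.
\]
Put $f(u)=u-e^{-u}$ and $a_m:=f(u_m)$. These levels satisfy (\ref{A}). By strict concavity,
\[
d(m,n):=f(u_n)+f'(u_n)(u_m-u_n)-f(u_m)>0\qquad(m\ne n).
\]
When either index is fixed, $d(m,n)$ increases as the other moves away from it. We can therefore choose $0<\delta_m<\min(1,\epsilon_m)$ with
\begin{equation}
2\delta_m\le d(m,n)\quad\text{and}\quad2n\delta_n\le d(m,n)\qquad\text{for all }m\ne n. \label{delta}
\end{equation}

Let $P(\nu=m)$ be proportional to $e^{-\Lambda g(u_m)}$, where $\Lambda\ge1$. Given $\nu=m$, let $X$ be uniform on $(a_m,a_m+\delta_m)$. Using the first level above $x$ gives $R(x)=O(g(x))$. Conversely,
\[
P(X\ge x)\le Ke^{-\Lambda g(x-1)/2}\sum_me^{-\Lambda g(u_m)/2}.
\]
Hence $R\asymp\Psi$.

\medskip
\textbf{Step 2:} We show that unequal summands must overshoot. Let $\nu_i$ be the label of $X_i$, and let $F_n$ be the event that all $n$ labels equal $n$. Then $F_n\subset I_n\cap C_n$, so it suffices to prove that $P(C_n\setminus F_n)/P(F_n)\to0$.

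Put $\Delta:=\sum_i(u_{\nu_i}-u_n)$. Outside $F_n$, (\ref{delta}) gives
\[
S_1^n-na_n\le f'(u_n)\Delta-\frac12\sum_{i:\,\nu_i\ne n}d(\nu_i,n)+n\delta_n\le f'(u_n)\Delta.
\]
Thus $\Delta>0$ on $C_n\setminus F_n$. If moreover all the labels lie in $[n/2,2n]$, then $\Delta$ is an integer multiple of
\[
h:=\min\{h_m:n/2\le m\le2n\}\asymp n^{\alpha-1},
\]
and so $\Delta\ge h$.

\medskip
\textbf{Step 3:} We compare the cost of the overshoot with the entropy. Set $t=\Lambda g'(u_n)$,
\[
w_m:=\exp\left(-\Lambda g(u_m)+\Lambda g(u_n)+t(u_m-u_n)\right),
\qquad Z:=\sum_mw_m\ge1.
\]
A vector of labels has probability $P(F_n)e^{-t\Delta}\prod_iw_{\nu_i}$. By Step 2,
\begin{equation}
\frac{P(C_n\setminus F_n)}{P(F_n)}\le Z^n\Big(e^{-th}+n\sum_{m\notin[n/2,2n]}w_m\Big). \label{ratio}
\end{equation}

Let $L=1$ if $\alpha\ne2$ and $L=\log n$ if $\alpha=2$, so that $\kappa(u_n)h^2\asymp1/L$. With $c$ independent of $\Lambda$, Taylor's formula gives $-\log w_m\ge c(m-n)^2/L$ for $n/2\le m\le2n$. By convexity of $g$, it follows that $-\log w_m\ge cn^2/L$ for $m<n/2$, and $-\log w_m\ge c(n^2/L)(m/n)^\alpha$ for $m>2n$.

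For large $n$ the last sum in (\ref{ratio}) is therefore at most $\exp(-n^{3/2})$, and $Z\le K\sqrt L$ with $K$ independent of $\Lambda$. On the other hand $th\ge c\Lambda n$ if $\alpha\ne2$, and $th\ge c\Lambda n\log\log n$ if $\alpha=2$. So (\ref{ratio}) tends to $0$ when $\Lambda$ is large.

\subsection{Proof of Theorem \ref{cramer}}

Fix $\omega\in(0,1/2)$ with $a_{n+1}\le\omega na_n$ for large $n$. Then fix $\delta\in(0,1/3)$ with
\begin{equation}
2\omega\le(1-\delta)(1-3\delta). \label{omega}
\end{equation}
For large $n$ we have $W_n\subset V_n:=[(1-\delta)a_n,(1+\delta)a_n]$. Let $\psi_n$ be the minimum of $R(x)/x$ over $V_n$, attained at $y_n$, and put $\rho_n:=\psi_na_n$. Since $R(x)\to\infty$, also $\rho_n\to\infty$. The main task is to bound $\psi_n$ away from $0$. All indices below are assumed large.

\medskip
\textbf{Step 1:} We show that
\begin{equation}
\sum_{i=1}^kR(z_i)\ge n\left(\rho_n-\sqrt{\rho_n}\right)
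\quad\text{whenever }k\le n\text{ and }\sum_{i=1}^kz_i>na_n. \label{star}
\end{equation}
On $V_n$ we have $P(X\ge x)\le e^{-\psi_nx}$. Integration by parts then gives $E[e^{\psi_nX};X\in V_n]\le1+2\delta\rho_n$. By (\ref{WL}) and Markov's inequality,
\[
P(C_n)\le n(1+2\delta\rho_n)^ne^{-n\rho_n}\le e^{-n(\rho_n-\sqrt{\rho_n})}.
\]
As $X\ge0$, we also have $P(C_n)\ge\prod_{i\le k}P(X\ge z_i)$. This proves (\ref{star}).

\medskip
\textbf{Step 2:} Say that $m$ is \emph{within reach} of $n$ if $m\ge n$ and $a_m\le(1-3\delta)na_n$. We show that in this case
\begin{equation}
\psi_m\ge\psi_n\left(1-\frac4n-\frac2{\sqrt{\rho_n}}\right). \label{coarse}
\end{equation}
If $y_m\in V_n$, then $\psi_m\ge\psi_n$. Otherwise $r:=y_m/a_n$ lies in $[1+\delta,(1-2\delta)n]$. Take $j:=\lfloor n/r\rfloor$ copies of $y_m$, so that $na_n/2\le jy_m\le na_n$. Add copies of $y_n$ until the total first exceeds $na_n$.

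The number of terms is at most $n/r+r/(1-\delta)+1$. This bound is convex in $r$ and is at most $n$ at both ends of the range of $r$. The overshoot is at most $2a_n$. So (\ref{star}) applies and gives
\[
\psi_mjy_m+\psi_n(na_n-jy_m+2a_n)\ge\psi_nna_n\left(1-\rho_n^{-1/2}\right).
\]
Since $jy_m\ge na_n/2$, inequality (\ref{coarse}) follows.

\medskip
\textbf{Step 3:} We link each index to a bounded one. Let $p(m)$ be the least $n$ with $a_m\le(1-3\delta)na_n$. Then $m$ is within reach of $p(m)$, and $p(m)\to\infty$. For $n=p(m)$, minimality gives
\[
a_m>(1-3\delta)(n-1)a_{n-1}\ge(1-3\delta)a_n/\omega.
\]
By (\ref{omega}),
\begin{equation}
\min(a_m,y_m)\ge(1-\delta)a_m\ge2a_{p(m)}. \label{double}
\end{equation}

Fix a large $N$. Starting from $m\ge N$, apply $p$ as long as the result is at least $N$. This gives a chain $N\le n_0<\dots<n_k=m$ with $n_i=p(n_{i+1})$, along which the level at least doubles at each step. Its first index satisfies $p(n_0)<N$, so it lies in a finite set independent of $m$.

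For $N$ large the factor in (\ref{coarse}) is at least $2^{-1/2}$. Then $\psi_n\sqrt{a_n}$ is nondecreasing along the chain, and so $\rho_m\ge c\sqrt{a_m}$. In particular, for all large $n$,
\begin{equation}
2/\sqrt{\rho_n}\le a_n^{-1/5}. \label{rho}
\end{equation}

\textbf{Step 4:} The losses $4/n$ need not be summable along a chain. We improve them by proving that, for $n=p(m)$ and $\lambda:=\log a_n$,
\begin{equation}
\psi_m\ge\psi_n\left(1-\lambda^{-9/8}\right). \label{fine}
\end{equation}
If $n\ge\lambda^2$, this follows from (\ref{coarse}) and (\ref{rho}). Assume $n<\lambda^2$.

Let $u\le n$ be the least index with $a_u\ge a_n\lambda^{-1/4}$, and let $v=u-1$. Since $a_u\le\omega va_v$,
\[
a_n\lambda^{-9/4}\le a_v<a_n\lambda^{-1/4}.
\]
The growth hypothesis gives $\log a_v\le v\log v+O(1)$. Therefore $n\ge u>v\ge\lambda^{9/10}$. It follows that $u$ is within reach of $v$, and $n$ is within reach of $u$. By (\ref{coarse}) and (\ref{rho}),
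\begin{equation}
\max(\psi_u,\psi_v)\le\psi_n\left(1+K\lambda^{-9/10}\right). \label{fill}
\end{equation}

Put $r=y_m/a_n$, so that $2\le r\le n$ by (\ref{double}) and the definition of $p$. Take $j=\lfloor n/r\rfloor$ copies of $y_m$; again $jy_m\ge na_n/2$. Add as many copies of $y_n$, and then of $y_u$, as possible without exceeding $na_n$. Finally add copies of $y_v$ until the total first exceeds $na_n$.

We count the terms. If $r\ge\sqrt n$, then $j\le\sqrt n$ and there are at most $n/(2(1-\delta))$ copies of $y_n$. If $r<\sqrt n$, then $j\le n/2$ and there are at most $2\sqrt n$ copies of $y_n$. There are at most $y_n/y_u\le2\lambda^{1/4}=o(n)$ copies of $y_u$. By (\ref{omega}), the number of copies of $y_v$ is at most
\[
\frac{y_u}{y_v}+1\le\frac{1+\delta}{1-\delta}\,\omega n+1\le\left(\frac12-\delta\right)n+1.
\]
The total number of terms is thus at most
\[
\left(\frac1{2(1-\delta)}+\frac12-\delta+o(1)\right)n\le n.
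\]

The copies of $y_u$ and $y_v$ add up to at most $y_n+y_v\le3a_n$, and the overshoot is at most $y_v\le2a_n\lambda^{-1/4}$. By (\ref{star}) and (\ref{fill}),
\[
\psi_mjy_m+\psi_n\left(na_n-jy_m+Ka_n\lambda^{-1/4}\right)
\ge\psi_nna_n\left(1-\rho_n^{-1/2}\right).
\]
Hence $1-\psi_m/\psi_n\le K\lambda^{-1/4}/n+a_n^{-1/5}=O(\lambda^{-23/20})$, which proves (\ref{fine}).

\medskip
\textbf{Step 5:} Enlarge $N$ so that $\log a_N\ge2$ and (\ref{fine}) holds along every chain. Since $\log a_{n_i}\ge2+i\log2$, the product of the factors in (\ref{fine}) is bounded below by a positive constant. So $\psi_m\ge\psi>0$ for all large $m$.

Given a large $x$, let $n$ be the last index with $2a_n\le x$. Then $x<2a_{n+1}\le na_n$. The integer $k=\lfloor na_n/x\rfloor+1$ satisfies $k\le n$ and $k\le2na_n/x$. Applying (\ref{star}) to $k$ copies of $x$ gives $kR(x)\ge n\rho_n/2$. Therefore $R(x)\ge\psi x/4$.

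\subsection{Proof of Theorem \ref{heavy}}

\textbf{Step 1:} We construct the law. Put $\eta_n=1/\log n$ and define
\[
\begin{array}{lll}
N_n:=\left\lceil\frac n2(1+4\eta_n)\right\rceil, & r_n:=N_n & \text{for odd }n,\\[4pt]
N_n:=\frac n2+1, & r_n:=N_n+\eta_n & \text{for even }n.
\end{array}
\]
Fix a large odd $n_0$. Let $a_n=1$ for $n\le n_0$ and $\phi_{n_0}=1$. For $n\ge n_0$ set
\[
a_{n+1}:=r_na_n,\qquad\phi_{n+1}:=(N_n+1/n)\phi_n.
\]
Then $a_{n+1}/(na_n)\to1/2$, and both $a_n$ and $\phi_n$ are at least $2^{n-n_0}$. Let $P(\nu=m)$ be proportional to $e^{-\phi_m}$ for $m\ge n_0$. Given $\nu=m$, let $X$ be uniform on $(a_m,a_m+\min(1,\epsilon_m))$.

Write $\chi_m:=\phi_m/a_m$. Then
\[
\frac{\chi_{m+1}}{\chi_m}=
\begin{cases}
1+O(m^{-2}) & \text{for odd }m,\\
1-(2+o(1))/(m\log m) & \text{for even }m.
\end{cases}
\]
Hence $\chi_m\to0$. As $Ee^{tX}\ge c\,e^{(t-\chi_m)a_m}$ for every $m$, all exponential moments of positive order are infinite. If $n_0$ is large, the same ratios show that
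\begin{equation}
\chi_m\ge\chi_n\qquad\text{for odd $n$ and }n_0\le m\le n. \label{chi}
\end{equation}

\textbf{Step 2:} Let $n$ be large, and let $m_1,\dots,m_n$ be labels, not all equal to $n$, under which $C_n$ can occur. Then
\begin{equation}
\sum_ia_{m_i}>na_n-n. \label{feas}
\end{equation}
We prove that
\begin{equation}
\Phi:=\sum_i\phi_{m_i}\ge\left(n+\frac1{2n}\right)\phi_n. \label{gap}
\end{equation}

Since $a_n-a_{n-1}>n$, some label exceeds $n$. If two labels exceed $n$, or if one exceeds $n+1$, then $\Phi\ge2\phi_{n+1}\ge(n+1)\phi_n$. So assume that one label equals $n+1$, that $k$ labels equal $n$, and that the others are smaller. If $k\ge n-N_n$, then $\Phi\ge(n+1/n)\phi_n$. It remains to treat $k\le n-N_n-1$.

For even $n$ we have $N_n/r_{n-1}\le1-2\eta_n$. Hence
\[
\sum_ia_{m_i}\le(N_n+\eta_n)a_n+(n-N_n-1)a_n+N_na_{n-1}\le(n-\eta_n)a_n,
\]
which contradicts (\ref{feas}).

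For odd $n$, (\ref{feas}) shows that the levels with labels below $n$ add up to more than $(n-N_n-k)a_n-n$. By (\ref{chi}),
\[
\Phi\ge(N_n+1/n+k)\phi_n+\chi_n\left((n-N_n-k)a_n-n\right)
=\left(n+\frac1n-\frac n{a_n}\right)\phi_n.
\]
Since $a_n\ge2n^2$, this proves (\ref{gap}).

\medskip
\textbf{Step 3:} Let $F_n\subset I_n\cap C_n$ be the event that all the labels equal $n$. With $s=n^{-3}$ we have $\sum_me^{-s\phi_m}\le n^3$ and $(1-s)(n+\frac1{2n})\ge n+\frac1{4n}$. Write $e^{-\Phi}=e^{-(1-s)\Phi}e^{-s\Phi}$ and sum over the vectors of labels in Step 2. This gives
\[
P(I_n^c\mid C_n)\le\frac{P(C_n\setminus F_n)}{P(F_n)}
\le n^{3n}\exp\left(-\frac{\phi_n}{4n}\right)\longrightarrow0,
\]
which is (\ref{L}).

\begin{thebibliography}{99}

\bibitem{AL} I. Armend\'ariz and M. Loulakis, Conditional distribution of heavy tailed random variables on large deviations of their sum, \emph{Stochastic Process. Appl.} 121 (2011), 1138--1147.

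\bibitem{BC12} M. Broniatowski and Z. Cao, Stretched random walks and the behaviour of their summands, arXiv:1205.5936 (2012).

\bibitem{BC13} M. Broniatowski and Z. Cao, Light tails: Gibbs conditional principle under extreme deviation, arXiv:1305.3482 (2013).

\bibitem{BC14} M. Broniatowski and Z. Cao, Light tails: all summands are large when the empirical mean is large, \emph{Extremes} 17 (2014), 305--336.

\bibitem{BF} M. Broniatowski and A. Fuchs, Tauberian theorems, Chernoff inequality, and the tail behavior of finite convolutions of distribution functions, \emph{Adv. Math.} 116 (1995), 12--33.

\bibitem{FK} S. Foss and D. Korshunov, Lower limits and equivalences for convolution tails, \emph{Ann. Probab.} 35 (2007), 366--383.

\bibitem{FS} U. Frisch and D. Sornette, Extreme deviations and applications, \emph{J. Phys. I France} 7 (1997), 1155--1171.

\bibitem{HK} M. G. Hahn and M. J. Klass, Approximation of partial sums of arbitrary i.i.d.\ random variables and the precision of the usual exponential upper bound, \emph{Ann. Probab.} 25 (1997), 1451--1470.

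\bibitem{Le} J. Lehtomaa, A note on limiting behaviour of constrained sums of two variables, arXiv:1504.08118 (2015).

\bibitem{LV} L. Lov\'asz and S. Vempala, The geometry of logconcave functions and sampling algorithms, \emph{Random Structures Algorithms} 30 (2007), 307--358.

\end{thebibliography}

\end{document}
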